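# The Simulation Budget Needed to Find a Local Efficient Set on an Integer Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much simulation is needed, in the worst case, to find a local efficient set to tolerance $\tau$. There are $d\ge2$ objectives with values in $[0,1]$, observed with noise of bounded variance and otherwise arbitrary. The feasible set is a cube of $N$ points in $\mathbb Z^q$, with $q$ and $d$ fixed, $N$ large and $\tau$ small. When $(q-2)(d-1)\ge2$, we give upper and lower bounds that match up to logarithmic factors at every noise level. For two objectives, unit noise and $q\ge4$, the budget has order
$$\min\{N\tau^{-2},\ N^{1/5}\tau^{-14/5},\ \tau^{-4}\}.$$
It is attained by local enumeration, preceded in the middle regime by a coarse random screening. The condition on the dimension is sharp. Under unit noise on arbitrarily large lattices, the $\tau^{-(d+2)}$ budget of plain enumeration can be improved by a power of $\tau$ if and only if $(q-2)(d-1)<2$.

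*Key words:* multi-objective simulation optimization, local efficient set, minimax complexity, local search

## 1. Introduction

In multi-objective simulation optimization (MOSO) on an integer lattice, a Monte Carlo oracle returns noisy values of several objectives at integer-valued decisions. Without structural assumptions, finding the global efficient set requires simulating essentially every feasible point. Algorithms for large problems therefore seek a *local efficient set*: a set of mutually nondominated points that together dominate all of their neighbors.

MO-COMPASS (Li et al. 2015) and the retrospective algorithms of Cooper, Hunter, and Nagaraj (2018) converge to such sets almost surely under regularity conditions. The latter algorithms have two parts. An *accelerator* supplies starting points, and relaxed local enumeration (RLE) crawls from them until it can certify the set. Cooper et al. show that error probabilities decay exponentially in the sample size per point, at a problem-dependent rate, and they propose the development of further accelerators. Their results do not bound the total simulation effort. Two basic questions remain: how much cheaper is a local efficient set than the global one, and how much can an accelerator save?

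The closest earlier theory concerns one objective without noise. Aldous (1983) showed that random sampling followed by descent finds a local minimum of a bounded-degree graph on $N$ vertices with $O(\sqrt N)$ evaluations. Building on Aaronson (2006), Zhang (2006) proved a matching lower bound on cubes in $\mathbb Z^q$ for $q\ge4$; see also Sun and Yao (2009) and Brânzei et al. (2023). Nguyen et al. (2020) study noisy local search on graphs under convexity-type conditions. For several objectives, Paquete et al. (2007) study Pareto local search and its local optima, while Auer et al. (2016) and Ondes and Hunter (2025) give finite-time guarantees for global solutions under noise. We know of no published matching bounds for local efficient sets under noise.

### 1.1. Contributions

Our results concern arbitrary objectives with values in $[0,1]$, and they count oracle calls only.

1. We give an algorithm, *screened enumeration*, with a finite-time guarantee on every subset of $\mathbb Z^q$ (Theorem 1). It uses at most two sample sizes.

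2. We prove that this algorithm is optimal up to logarithmic factors on cubes, at every noise level, when $(q-2)(d-1)\ge2$ (Theorem 2). Under unit noise, Aldous's $N^{1/2}$ is replaced by $N^{1/(d+3)}$. Once $N\ge\tau^{-(2d+2)}$, no accelerator improves on plain enumeration by more than logarithmic factors.

3. In the remaining cases, $q\le2$ and $(q,d)=(3,2)$, we give an accelerator that saves a power of $\tau$ under unit noise, however large the lattice (Theorem 3). We do not determine the optimal exponent in these cases.

Several ingredients are borrowed. Warm starts from a random sample are due to Aldous (1983), and archives on an objective-space grid follow Papadimitriou and Yannakakis (2000) and Laumanns et al. (2002). The lower bound uses Aaronson's comparison of hidden paths with a common prefix and Zhang's clock coordinate. It also uses an unpredictable walk of the kind built by Häggström and Mossel (1998), which Bubeck and Mikulincer (2020) applied to oracle bounds. Folding one grid into another goes back to Aleliunas and Rosenberg (1982). The main new ideas are the rooms and corridors of §6.2 and the look-ahead of §5.

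### 1.2. Notation and Terminology

For vectors, $u\leqq v$ ($u$ *weakly dominates* $v$) and $u<v$ are meant in every coordinate. The all-ones vector is $\mathbf 1$, and $e_i$ is the $i$th unit vector. Two lattice points are *neighbors* if they are at distance one; paths and connectedness refer to this relation. For $\mathcal L\subseteq\mathcal X$, the set $\mathcal N(\mathcal L)$ consists of $\mathcal L$ and its feasible neighbors. Unless stated otherwise, constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $q$ and $d$. The symbol $\tilde\Theta$ also hides powers of $\log(1/\tau)$.

## 2. Problem Context: Local Efficiency at a Fixed Tolerance

The feasible set is a known nonempty set $\mathcal X\subseteq\mathbb Z^q$ with $N\le\infty$ points. We make one assumption throughout.

**Assumption 1.** The unknown objective is $g:\mathcal X\to[0,1]^d$, with $d\ge2$. Calls to the oracle at $x$ return independent copies of a random vector with mean $g(x)$, each coordinate of which has variance at most a known $\sigma^2\ge0$.

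### 2.1. Optimality Concepts

**Definition 1.** A nonempty set $\mathcal L\subseteq\mathcal X$ is a *$\tau$-local efficient set* ($\tau$-LES) if

(a) for every $x\in\mathcal N(\mathcal L)$, some $y\in\mathcal L$ has $g(y)\leqq g(x)+\tau\mathbf 1$; and

(b) no $x\in\mathcal N(\mathcal L)$ and $y\in\mathcal L$ have $g(x)+\tau\mathbf 1<g(y)$.

At $\tau=0$, this is the local weakly efficient set of Cooper et al. (2018, Definition 5) for their default neighborhood. The fixed tolerance $\tau$ takes the place of their relaxation by standard errors.

### 2.2. Problem Statement

Let $T(\mathcal X,\tau,\sigma)$ be the least budget with which some randomized, adaptive algorithm returns a $\tau$-LES with probability at least $2/3$ on every instance. For $0<\tau\le1/2$, define
$$S=\max\{1,\sigma/\tau\},\qquad F=\tau^{-(d-1)}.$$
Estimating one point to accuracy $\tau$ costs about $S^2$ calls, and representing a Pareto front to that accuracy can take about $F$ points. Let $\lambda$ solve $F\lambda^{d+1}\min\{\lambda,S\}^2=N$, that is,
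$$\lambda=\max\left\{\Big(\frac NF\Big)^{1/(d+3)},\ \Big(\frac N{FS^2}\Big)^{1/(d+1)}\right\}.$$
We compare $T$ with
$$\Phi=S^2\min\{N,\ F\lambda,\ \tau^{-d}\}.$$

## 3. Solution Context: Enumeration with Rounded Estimates

Let $\mathcal G_m=\{0,1/m,\dots,1\}^d$. An *estimate at resolution $m$* is a point $\hat g_m(x)\in\mathcal G_m$, called *accurate* if $\|\hat g_m(x)-g(x)\|_\infty\le1/m$. Rounding a median-of-means estimator gives an accurate estimate with probability at least $1-p$ from $O((1+\sigma^2m^2)\log(1/p))$ calls, for $p\le1/2$ (Lugosi and Mendelson 2019).

The *representatives* of a finite set at resolution $m$ consist of one point for each nondominated estimate. There are at most $(m+1)^{d-1}$ of them, because distinct nondominated vectors differ in their first $d-1$ coordinates.

Put $M=\lceil2/\tau\rceil$ and $K=(M+1)^d$, and write $\hat g=\hat g_M$. The following fixed-tolerance counterpart of RLE maintains an archive $\mathcal L$, initially empty. To *offer* $x$, compute $\hat g(x)$ and reject $x$ if some member has an estimate that weakly dominates it. Otherwise, delete the members whose estimates $\hat g(x)$ weakly dominates, and *insert* $x$. No point is offered twice.

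> **Algorithm 1: Enumeration**
> 1. Offer each point of a nonempty set of seeds.
> 2. While some member of $\mathcal L$ has a feasible neighbor that has not been offered, offer it.
> 3. Return $\mathcal L$.

**Lemma 1.** *Inserted points have distinct estimates, so there are at most $K$ insertions. If all estimates are accurate, the output is a $\tau$-LES. Both statements remain true if other points are also offered during Step 2.*

*Proof.* Once $x$ has been offered, the archive always contains a member $y$ with $\hat g(y)\leqq\hat g(x)$. This gives the first statement and, since $2/M\le\tau$, condition (a). If (b) failed for $x$ and $y$, then $\hat g(x)<\hat g(y)$, so some member would have an estimate below $\hat g(y)$. But the estimates of members are mutually incomparable. ∎

## 4. The Main Algorithm: Screened Enumeration

Screening spreads many inexpensive estimates over $\mathcal X$. Afterwards, enumeration can insert only points that lie in a band around the sampled front or belong to a small exceptional set. The parameter $\lambda$ is the width of this band in units of $\tau$. Let $\delta\in(0,1/2)$ be the allowed failure probability.

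> **Algorithm 2: Screened enumeration**
> 1. If $N\le F$ or $\lambda\ge1/\tau$, run Algorithm 1 from any single seed and stop.
> 2. Put $m=\lceil1/(\lambda\tau)\rceil$. Draw $t=\lceil N\lambda^{-d}\log(2d(m+1)^{d-1}/\delta)\rceil$ independent uniform points of $\mathcal X$, and estimate them at resolution $m$.
> 3. Run Algorithm 1 with their representatives as seeds.

## 5. Other Algorithms: Look-Ahead in Low Dimensions

When the lattice is very large, screening alone does not shorten the crawl. In low dimensions, however, most points that the crawl is about to visit can be located with inexpensive estimates. In this section, $\sigma\le1$, $\tau$ is small, and either $q\le2$ or $(q,d)=(3,2)$.

Put $k=\lceil M^{1/(2d+30)}\rceil$ and $m=k^{d+23}$, and let $\rho$ be the largest power of two not exceeding $K/k^{d+22}$. We use resolutions $k$, $m$ and $M$. Each estimate is computed once, when first needed.

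**Seeds and deep points.** Fix $x_0\in\mathcal X$, and let $\mathcal B_i$ be the set of feasible points within $\ell_1$-distance $5ikK$ of $x_0$. Sample $x_0$, and sample each other point of $\mathcal B_k$ independently with probability $1/(k^9K)$. Let $\mathcal V_i$ be the set of points of $\mathcal G_k$ that are weakly dominated by $\hat g_k(z)$ for some sampled $z\in\mathcal B_i$. These sets are nested, so we can fix $i<k$ with
$$|\mathcal V_{i+1}\setminus\mathcal V_i|\le(k+1)^d/k.$$
The seeds are the representatives, at resolution $k$, of the sampled points in $\mathcal B_i$. A point $x\in\mathcal B_{i+1}$ is *deep* if $\hat g_k(x)\notin\mathcal V_{i+1}$.

**Discovery.** For each power of two $r\le\rho$, partition $\mathbb Z^q$ into aligned cubes of side $r$. Give each point of $\mathcal B_{i+1}$ an *$r$-mark* independently with probability $\min\{1,k^4/r\}$. An $r$-cube is *live* if it contains a deep point with an $r$-mark. To *open* a $\rho$-cube, test whether it is live, and recursively test the $2^q$ children of every live cube found. A deep point is *discovered* when its unit cube is found to be live.

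**Gain.** Let $\mathcal U$ be the set of points of $\mathcal G_M$ that are weakly dominated by an estimate in the current archive. The algorithm maintains a set $\Sigma$ containing all inserted points. An *extension* is a set $\mathcal T$ of at most $\rho$ feasible points, each joined to $\Sigma$ by a path in $\Sigma\cup\mathcal T$. Its *gain* is the number of points of $\mathcal G_M\setminus\mathcal U$ that are weakly dominated by $\hat g_m(x)+(2/m)\mathbf 1$ for some discovered $x\in\mathcal T$.

> **Algorithm 3: Enumeration with look-ahead**
> 1. Offer the seeds, and let $\Sigma$ be the set of seeds.
> 2. Open every unopened $\rho$-cube within distance $\rho$ of $\Sigma$.
> 3. If some extension has gain at least $\rho/k$, add it to $\Sigma$, offer the representatives at resolution $m$ of its discovered points, and go to Step 2.
> 4. Run Step 2 of Algorithm 1, adding inserted points to $\Sigma$. After $\rho$ insertions, go to Step 2 of this algorithm. If the enumeration ends first, return $\mathcal L$.

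The search over extensions is not computationally efficient, and we have not optimized the powers of $k$. The purpose of Algorithm 3 is to locate the critical dimension.

## 6. Sampling Efficiency

We now state the results. The proofs appear in the appendices.

### 6.1. The Upper Bound

**Theorem 1.** *Under Assumption 1, for any $\mathcal X\subseteq\mathbb Z^q$, with probability at least $1-\delta$, Algorithm 2 returns a $\tau$-LES using at most*
$$C_d\,q\,\Phi\,\log^2\!\frac q{\tau\delta}$$
*calls, where $C_d$ depends only on $d$.*

### 6.2. The Lower Bound

**Theorem 2.** *Let $d\ge2$ and $(q-2)(d-1)\ge2$. There are positive constants $c,\tau_0,n_0$, depending only on $q$ and $d$, such that for all $n\ge n_0$, $\tau\le\tau_0$ and $\sigma\ge0$,*
$$T(\{0,\dots,n-1\}^q,\tau,\sigma)\ \ge\ \frac{c\,\Phi}{\log^2(1/\tau)}.$$
*This holds already for independent Gaussian noise.*

The hard instances hide chains of *rooms* and *corridors*. A room is a connected set of mutually nondominated points. A solution that cannot improve on a room must contain all of it, and must therefore account for all of its neighbors. One of these neighbors starts a corridor, whose first values differ from their surroundings by only $O(\tau)$. Finding it requires accurate estimates all around the room. The corridor is long enough that searching directly for the next room is no cheaper.

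In these instances, objective values differ by multiples of $2\tau$, so every $\tau$-LES is an exact local weakly efficient set. The bound therefore applies to exact identification under that separation. It also applies to larger neighborhoods, which only strengthen Definition 1.

### 6.3. When Can Enumeration Be Accelerated?

**Theorem 3.** *Under Assumption 1, suppose that $\sigma\le1$ and $(q-2)(d-1)<2$. For every $\mathcal X\subseteq\mathbb Z^q$,*
$$T(\mathcal X,\tau,\sigma)=O\big(\tau^{-(d+2)+1/(2d+30)}\log(1/\tau)\big).$$

Substituting $\sigma=1$ into the three theorems gives the following.

**Corollary 1.** *Fix $q$ and $d\ge2$. Let $\sigma=1$, let $\mathcal X$ be a cube of side at least $n_0$, and let $\tau\le\tau_0$. If $(q-2)(d-1)\ge2$, then*
$$T=\begin{cases}\tilde\Theta(N\tau^{-2}),&N\le\tau^{-(d-1)},\\ \tilde\Theta\big(\tau^{-(d+1)}(N\tau^{d-1})^{1/(d+3)}\big),&\tau^{-(d-1)}\le N\le\tau^{-(2d+2)},\\ \tilde\Theta(\tau^{-(d+2)}),&N\ge\tau^{-(2d+2)}.\end{cases}$$
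*There is an $\eta>0$ with $T=O(\tau^{-(d+2)+\eta})$ uniformly over all cubes if and only if $(q-2)(d-1)<2$.*

For example, take $d=2$, $q\ge4$ and $N=\tau^{-2}$. Exhaustive simulation and the bound for plain enumeration both give $\tau^{-4}$, whereas the optimal order is $\tau^{-16/5}$.

## 7. Concluding Remarks

When $(q-2)(d-1)\ge2$, a local efficient set is no cheaper than exhaustive simulation, up to logarithmic factors, on lattices with at most $\tau^{-(d-1)}$ points. On larger lattices, coarse screening followed by enumeration is optimal in the worst case. For two objectives and unit noise, acceleration by a power of $\tau$ on arbitrarily large lattices is possible exactly when there are at most three decision variables. The optimal exponents for $q\le2$ and for $(q,d)=(3,2)$ remain open.

# Appendices

## A. Proof of Theorem 1

Constants in this appendix depend only on $d$. By Lemma 1, the number of estimates is at most a fixed polynomial in $q/(\tau\delta)$. Using $O(\log(q/(\tau\delta)))$ groups in each median of means, all estimates are therefore accurate with probability at least $1-\delta/2$. Assume that they are. The output is then a $\tau$-LES, and each estimate at resolution $M$ costs $O(S^2\log(q/(\tau\delta)))$ calls.

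If Step 1 applies, then $\Phi=S^2\min\{N,\tau^{-d}\}$. At most $\min\{N,2qK+1\}$ points are offered, which proves the bound.

Otherwise $1<\lambda<1/\tau$, $\Phi=S^2F\lambda$ and $m\le M$. Cover $[0,1]^d$ by the cubes $(j+[0,1)^d)/m$ with $j\in\{0,\dots,m\}^d$. Group the cubes into *diagonals*, whose indices differ by multiples of $\mathbf 1$. There are at most $d(m+1)^{d-1}=O(F\lambda^{1-d})$ diagonals.

In each diagonal, order the feasible points whose values lie in it by their cubes, from lowest to highest, breaking ties arbitrarily. Call the first $\lceil\lambda^d\rceil$ points *exceptional*, or all of them if there are fewer. By the choice of $t$, with probability at least $1-\delta/2$ the sample contains an exceptional point of every diagonal that also has nonexceptional points.

Consider such a diagonal, and a sampled exceptional point $z$ in it. Some seed $y$ has $g(y)\leqq g(z)+(2/m)\mathbf 1$. If $g(x)$ lies five or more cubes above the cube of $g(z)$, then $g(x)\geqq g(y)+(2/m)\mathbf 1$. Hence $\hat g(y)\leqq\hat g(x)$, and $x$ is not inserted in the enumeration loop.

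The nonexceptional points inserted in that loop thus have values in five cubes of the diagonal. Each cube accounts for at most $(M/m+3)^d=O(\lambda^d)$ distinct estimates. Summing over the diagonals, and including exceptional points and seeds, gives $O(F\lambda)$ insertions. Enumeration therefore costs $O(qF\lambda S^2\log(q/(\tau\delta)))$ calls.

For the screening, put $h=\min\{\lambda,S\}$. Then $N\lambda^{-d}=F\lambda h^2$ and $1+\sigma^2m^2=O(S^2/h^2)$. Its cost is $O(F\lambda S^2\log^2(q/(\tau\delta)))$. ∎

## B. Proof of Theorem 2

Throughout, $\mathcal X=\{0,\dots,n-1\}^q$, $q\ge3$, and the noise is $N(0,\sigma^2I_d)$.

### B.1. Two Lemmas

The first lemma lets us build instances on a box of any shape. It also leaves a connected set of unused points next to the embedded box.

**Lemma 2.** *There are constants $c_0>0$ and $B$, depending only on $q$, with the following property. Let $\Gamma$ be a box of lattice points of dimension at most $q$, with $|\Gamma|\le c_0N$. Then $\mathcal X$ contains one or more disjoint translates ("copies") of a disjoint union $\bigcup_{v\in\Gamma}U_v$ such that the following hold, where $\mathcal D$ is the set of points in no copy.*

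(i) *Each $U_v$ is connected and has at most $B$ points. If $u$ and $v$ are neighbors, then $U_u$ is adjacent to $U_v$.*

(ii) *Certain points are designated as ports. Each point of $U_v$ is a port or has a neighbor in $U_v$ that is a port. In every copy, every port has a neighbor in $\mathcal D$.*

(iii) *Given any port, each point of $\mathcal D$ is joined to a copy of that port by a path of length at most $B|\Gamma|^{1/q}$ whose other vertices lie in $\mathcal D$.*

*Proof.* Regard $\Gamma$ as the centers of unit cubes tiling a solid box in $\mathbb R^q$, and put $s=|\Gamma|^{1/q}$. Call a map $\varphi$ a *folding* if it is $O(1)$-Lipschitz and $|\varphi(u)-\varphi(v)|\gtrsim\min\{|u-v|,1\}$. A composition of boundedly many foldings is a folding.

If the box is not a cube, it has sides $1\le\alpha<s<\beta$. Lay the $\alpha\times\beta$ rectangle back and forth as a ribbon, with straight runs of length $\alpha\beta/s\ge\alpha$. Join consecutive runs by half-annuli of radii $\alpha$ and $2\alpha$, each the image of an $\alpha\times\alpha$ square. There are at most $s/\alpha+1$ runs. After rescaling by a constant, this is a folding into an $s\times(\alpha\beta/s)$ rectangle. At most $q-1$ such steps fold the box into a cube of side $s$. Dilate the image by a large constant.

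Cut each edge of $\Gamma$ into thirds. The *pieces* are the closed middle thirds and the stars formed by a vertex with its adjacent thirds. Replace each piece by the lattice points within $\ell_\infty$-distance one of its image. This gives connected sets of bounded size, and disjoint pieces give disjoint sets. For each edge $uv$, take a shortest path within the middle set between the two star sets, and add its interior to one of them. The resulting sets satisfy (i).

Now multiply all coordinates by two. Add the midpoint of every edge inside one of these sets. For each edge of $\Gamma$, also add the midpoint of one connecting edge, assigning it to either end. The added midpoints are the ports. The result fits in $\{0,\dots,n'-1\}^q$ for an even $n'=O(s)$, and $n'\le n$ if $c_0$ is small. Take all translates by $n'\mathbb Z^q$ whose cubes fit in $\mathcal X$.

Used points have at most one odd coordinate, and both endpoints of a used midpoint are used. From any point of $\mathcal D$, we can therefore make the coordinates odd one at a time while staying in $\mathcal D$. Any two points with all coordinates odd are joined by a shortest path along which at least $q-1\ge2$ coordinates are odd. Finally, each port has a neighbor with two odd coordinates. This proves (ii) and (iii). ∎

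**Lemma 3.** *Let $f$ and $g$ be two objective functions, and consider an algorithm with a bounded budget. Put*
$$I=\sum_{\text{calls }x}\min\{1,\|g(x)-f(x)\|^2/\sigma^2\},$$
*reading each term as the indicator of $g(x)\ne f(x)$ when $\sigma=0$. For every event $E$ determined by the run,*
$$\mathbb P_g(E)\le\mathbb P_f(E)+25\,\mathbb E_f[I]+1/10.$$

*Proof.* Stop the run just before a call that would take $I$ above $1/25$. By the chain rule, the Kullback–Leibler divergence between the two laws of the stopped run is at most $1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$. Apply this to the event that the run is stopped or $E$ occurs, and bound $\mathbb P_f(I>1/25)$ by Markov's inequality. ∎

### B.2. The Hard Instances

Fix integers $\ell\ge10$ and $P\ge1$. Let $\nu=3$ if $d=2$, and $\nu=2$ otherwise. Then $\nu+1\le q$ and $(\nu-1)(d-1)\ge2$. Put
$$h=\min\{\ell,S\},\quad W=\ell^{d-1},\quad R=\lceil(Wh^2)^{1/\nu}\rceil,\quad Q=\ell P^{1/(d-1)},\quad \Lambda=\lfloor\log_2\ell\rfloor+1.$$
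Since $Wh^2\le\ell^{d+1}\le W^\nu$, we have $R\le W$. For a sufficiently small constant $c_1\in(0,1)$, assume that
$$Q\le c_1/\tau\qquad\text{and}\qquad P\ell^{2d}h^2\le c_1N.\tag{1}$$

Let $\Gamma=\{1,\dots,PW\}\times Y$, where
$$Y=\{0,\dots,2R(\ell+1)-1\}\times\{0,\dots,R(\ell+1)-1\}\times\{0,\dots,R-1\}^{\nu-2}.$$
Then $|\Gamma|\lesssim P\ell^{2d}h^2\le Q^{2d+2}$. So Lemma 2 applies, and $|\Gamma|^{1/q}\lesssim Q^d$. All copies receive the same objective values, and we identify their corresponding points.

Call $\mathcal D$ the *drain*. The *spine* is the union of the $U_v$ over $\{1,\dots,PW\}\times\{0\}$. Split $\{1,\dots,PW\}$ into $P$ consecutive intervals $J_s$ of length $W$. *Sector $s$* is the union of the $U_v$ over $J_s\times(Y\setminus\{0\})$. The first coordinate of $Y$ is the *clock*, and *slab $j$* consists of the points with clock in $[2Rj,2R(j+1))$.

**The hidden walk.** Make the following random choices independently in each sector. Let the variables $V_{b,i}$ be independent and uniform on $[0,1]$, and put
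$$\zeta_0=0,\qquad \zeta_{j+1}=\zeta_j+\frac1\Lambda\sum_{b=0}^{\Lambda-1}V_{b,\lfloor j/2^b\rfloor}.$$
Let $y_0=e_1\in Y$. For $1\le j\le\ell$, let $y_j$ be $2Rj\,e_1+\lfloor R\zeta_j\rfloor e_2$ plus an independent uniform point of $\{0,\dots,R-1\}^\nu$. Choose independent uniform *exits* $a_0,\dots,a_{\ell-1}\in J_s$.

Let $\gamma_j$ be a shortest lattice path from $y_j$ to $y_{j+1}$ that stays within distance $O(1)$ of the segment between them. Choose it, by a fixed rule, so that its first and last steps increase the clock. Its length is at most $6R$.

*Room $j$* is the union of the $U_v$ over $J_s\times\{y_j\}$; number its points $p=1,2,\dots$ in a fixed order. *Corridor $j$* is a simple path from a neighbor of room $j$ to a neighbor of room $j+1$. It passes in order through the sets $U_{(a_j,y)}$ for the interior vertices $y$ of $\gamma_j$, and is chosen by a fixed rule. Number its points $p=1,2,\dots$ along the path.

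Rooms and corridors are disjoint, because of their clocks, and each has at most $6BW$ points. Call their points *hidden*, and call the other points of the sector *background*.

**The values.** For a positive integer $p$, form $Z_m(p)\in\mathbb Z_{\ge0}^m$ by dealing the binary digits of $p$ cyclically among $m$ coordinates, starting with the least significant. Then
$$Z_m(p)\ne0,\qquad \|Z_m(p)\|_\infty\le2p^{1/m},\qquad Z_m(p)\leqq Z_m(p')\ \Rightarrow\ p\le p'.$$
Put $\bar Z(p)=(Z_{d-1}(p),-\|Z_{d-1}(p)\|_1)$. These vectors are distinct and have coordinate sum zero, so they are mutually incomparable. Put $b_j=(j,\dots,j,-j)\in\mathbb Z^d$. Within a sector, assign the following integer vectors.

| Point | Vector |
|---|---|
| background port in slab $j$ | $b_j$ |
| other background point in slab $j$ | $b_j+e_1$ |
| point $p$ of corridor $j$ | $b_j-(Z_{d-1}(p),0)$ |
| point $p$ of room $j<\ell$ | $\bar Z(p)-je_d+2H(e_1-e_d)$ |
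| point $p$ of room $\ell$ | $\bar Z(p)-2H\mathbf 1$ |

Here $H=O(\ell)$ is a fixed integer that exceeds the supremum norm of every possible entry with its $H$-term omitted. Add $6H\bar Z(s)$ throughout sector $s$. Vectors in different sectors are then incomparable, and all have norm $O(Q)$.

Number the spine, and give its point $p$ the vector $\bar Z(p)$. Fix a port of the spine. Give $x\in\mathcal D$ the vector $Z_d(r(x))$, where $r(x)\lesssim Q^d$ is the length of a shortest path as in Lemma 2(iii). These vectors also have norm $O(Q)$. Add one integer multiple of $e_1-e_d$, of size $O(Q)$, to all spine and drain vectors, so that they are incomparable with all sector vectors.

Finally, let $g(x)$ be $\frac12\mathbf 1$ plus $2\tau$ times the vector assigned to $x$. By (1), $g$ takes values in $[0,1]^d$.

### B.3. Every Solution Reveals the Last Rooms

Say that $y$ *covers* $x$ if $g(y)\leqq g(x)$. Since values differ by multiples of $2\tau$, a $\tau$-LES must cover each of its neighbors. Order the hidden parts of a sector as room 0, corridor 0, room 1, and so on. We use the following property.

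> (∗) A hidden point is covered only by itself, by later points of its own corridor, or by points of later parts of its sector.

To check (∗), note first that rooms $j<\ell$ are incomparable with corridor and background points. Among these rooms, the coordinate sum is constant within each room and decreases with $j$. Points of room $\ell$ are mutually incomparable, and have smaller first coordinate than all other points of the sector.

Next, a background point of slab $i$, or a point of corridor $i$, can cover point $p$ of corridor $j$ only if $i\ge j$, by the last coordinate. For background points, this is impossible because $Z_{d-1}(p)\ne0$. For point $p'$ of corridor $j$ itself, it forces $p'\ge p$. This proves (∗).

**Lemma 4.** *In every sector, each $\tau$-LES $\mathcal L$ contains room $\ell$ and no background point. Hence $\mathcal L$ determines $y_\ell$, as the position of its members in that sector with the largest clock.*

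*Proof.* *Step 1: if $\mathcal L$ contains a hidden point of a sector, then it contains room $\ell$ of that sector.* Take the last part that $\mathcal L$ meets. If it were a corridor, the successor of the last member of $\mathcal L$ on it would be uncovered, by (∗). So it is a room, say room $j$. By (∗) and connectedness, $\mathcal L$ contains the whole room. If $j<\ell$, the first point of corridor $j$ would be uncovered. Hence $j=\ell$.

*Step 2: $\mathcal L$ meets the spine or the drain.* Otherwise $\mathcal L$ meets a sector, and we claim that it contains a port. If it contains a hidden point, this follows from Step 1. If it contains a background point that is not a port, that point has a neighboring port in the same $U_v$. This port is hidden or has vector $b_j$, and no vector $b_i+e_1$ covers it. So $\mathcal L$ contains a hidden point or a background port, proving the claim. A port has a neighbor in the drain, which only the spine or the drain can cover.

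*Step 3: conclusion.* Suppose that $\mathcal L$ misses the spine, and take its drain member with the smallest $r(x)$. This point has a neighbor that lies in the spine or has a smaller $r$. That neighbor is uncovered: before the common shift, drain vectors have positive coordinate sum and spine vectors have sum zero, and $Z_d(p)\leqq Z_d(p')$ implies $p\le p'$. So $\mathcal L$ meets the spine.

A spine point is covered only by itself, so $\mathcal L$ contains the whole spine. Room 0 of each sector is adjacent to the spine. By (∗) and Step 1, $\mathcal L$ contains room $\ell$ of each sector. That room is better than the sector's background by at least $2\tau$ in every objective, so Definition 1(b) excludes the background. ∎

### B.4. The Information in One Call

Fix a sector $s$ and an index $0\le j<\ell$. Let $\mathcal F$ contain all choices in the other sectors, together with the choices used in sector $s$ to define $y_0,\dots,y_j$ and $a_0,\dots,a_{j-1}$. Let $f$ be obtained from $g$ by turning everything after room $j$ in sector $s$ into background. Then $f$ is determined by $\mathcal F$.

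We need two probability bounds. First, for $1\le i\le\ell-j$,
$$\mathbb P(y_{j+i}=y\mid\mathcal F)\lesssim\frac{\Lambda}{iR^\nu}.\tag{2}$$
Indeed, the steps $j,\dots,j+i-1$ contain an aligned dyadic block of length $2^b>i/4$. Its variable $V_{b,\cdot}$ is independent of $\mathcal F$ and has coefficient $2^b/\Lambda$ in $\zeta_{j+i}$. So $\zeta_{j+i}$ has conditional density at most $4\Lambda/i$. The uniform offset of $y_{j+i}$ then gives (2).

Second, for any index $j'<\ell$, conditional on $y_{j'}$, $\zeta_{j'+1}$ and all earlier choices,
$$\mathbb P(y\in\gamma_{j'})\lesssim\|y-y_{j'}\|_1^{\,1-\nu}\qquad(y\ne y_{j'}).\tag{3}$$
To see this, put $r=\|y-y_{j'}\|_1$, which we may assume is at most $6R$. If $y\in\gamma_{j'}$, then $y_{j'+1}$ lies in a cylinder of length $O(R)$ and radius $O(R/r)$ about the line through $y_{j'}$ and $y$. This cylinder has $O(R^\nu r^{1-\nu})$ lattice points, while $y_{j'+1}$ is uniform on $R^\nu$ points.

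Write $\iota(x)=\min\{1,\|g(x)-f(x)\|^2/\sigma^2\}$. Every nonzero difference is at least $2\tau$, so
$$\iota(x)\le\min\{1,\|g(x)-f(x)\|^2/(\tau S)^2\}.$$
Let $x\in U_{(a,y)}$ be a point of sector $s$. There are two ways in which $g(x)$ can differ from $f(x)$.

*The point lies on corridor $j$.* Put $r=\|y-y_j\|_1$. This event requires $a_j=a$ and $y\in\gamma_j$, so by (3) it has probability $O(r^{1-\nu}/W)$. On this event, $x$ has number $p\le Br$ and lies in slab $j$ or $j+1$. Thus $\|g(x)-f(x)\|\lesssim\tau r^{1/(d-1)}$. Since $2/(d-1)\le\nu-1$, the contribution to $\mathbb E[\iota(x)\mid\mathcal F]$ is $O(1/(WS^2))$.

*The point lies in room $j+i$ or on corridor $j+i$, with $i\ge1$.* The bound in (3) sums to $O(R)$ over the possible starting points. By (2) and (3), this event has probability
$$O\!\left(\Big(1+\frac RW\Big)\frac\Lambda{iR^\nu}\right)=O\!\left(\frac\Lambda{iWh^2}\right).$$
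Here $\|g(x)-f(x)\|\lesssim\tau\ell$, so $\iota(x)\lesssim h^2/S^2$. The contribution is $O(\Lambda/(iWS^2))$.

Slab $j+i$ meets only room $j+i$ and corridors $j+i-1$ and $j+i$. Consequently $\mathbb E[\iota(x)\mid\mathcal F]\le w_{s,j}(x)$ for a suitable constant $C$, where
$$w_{s,j}(x)=\begin{cases}\dfrac{C\Lambda}{(1+i)WS^2}&\text{if $x$ lies in sector $s$ and slab $j+i$, }i\ge0,\\[2mm]0&\text{otherwise.}\end{cases}$$
These weights are deterministic, and for every $x$,
$$\sum_{s,j}w_{s,j}(x)\lesssim\frac{\Lambda^2}{WS^2}.\tag{4}$$

### B.5. Completion of the Proof

Consider an algorithm with budget $T$ and success probability at least $2/3$. Fix $(s,j)$, and abort the algorithm just before the sum of $w_{s,j}$ over its calls would exceed $1/250$. Let $E$ be the event that it does not abort and that its output determines the correct $y_\ell$ in sector $s$, by the rule of Lemma 4.

Given $\mathcal F$, the run under $f$ is independent of the remaining choices. Averaging over these choices, $\mathbb P_f(E)$ is at most $R^{-\nu}\le1/10$, and $\mathbb E_f[I]$ is at most $1/250$. By Lemma 3, the average of $\mathbb P_g(E)$ is at most $3/10$.

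By Lemma 4, the original algorithm determines $y_\ell$ correctly with probability at least $2/3$. Hence its calls have total $w_{s,j}$-weight above $1/250$ with probability more than $1/3$. Take expectations, sum over the $P\ell$ pairs $(s,j)$, and apply (4). This gives
$$T\gtrsim\frac{P\ell WS^2}{\Lambda^2}=\frac{P\ell^dS^2}{\Lambda^2}.\tag{5}$$

It remains to choose the parameters. Let $\tau_0\le c_1/10$. If $\lambda\ge10$, take
$$\ell=\lfloor\min\{\lambda,c_1/\tau\}\rfloor,\qquad P=\lfloor(c_1/(\ell\tau))^{d-1}\rfloor.$$
Then (1) holds, because $P\ell^{2d}h^2\le c_1F\ell^{d+1}h^2\le c_1N$. Moreover, $P\ell^d\gtrsim\min\{F\lambda,\tau^{-d}\}$.

If $\lambda<10$, then $N<10^{d+3}F$. Take $\ell=10$ and $P=\lfloor c_2N\rfloor$ for a small constant $c_2$. Then (1) holds, and $P\gtrsim N$ once $n\ge n_0$.

In both cases $\Lambda\lesssim\log(1/\tau)$, and (5) proves the theorem. ∎

## C. Proof of Theorem 3

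We may assume that $\tau$ is small, since otherwise Algorithm 1 suffices. Then $\log M\le k$ and $mk\le M$. We show that, with probability at least $2/3$, Algorithm 3 returns a $\tau$-LES using $O(KM^2k^{-1}\log M)$ calls.

**A good event.** For the analysis, fix in advance all three estimates at every point of $\mathcal B_k$. This set has $O((k^2K)^q)$ points. With $O(\log M)$ groups in each median of means, all these estimates are accurate with probability at least $9/10$. Condition on their values. By Chernoff and union bounds, the following hold with probability $1-o(1)$.

1. The sample has $O(1+K^{q-1}/k^3)$ points.
2. For every index $i'$ and every value in $\mathcal G_k$, if at least $k^{10}K$ points of $\mathcal B_{i'}$ have that estimate, then one of them is sampled. Hence there are $O(k^{d+10}K)$ deep points.
3. Each $r$-cube has $O(k^4r^{q-1})$ points with an $r$-mark, and $O(k^{d+14}K/r)$ deep points have an $r$-mark.
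4. Every $r$-cube with at least $r/k^3$ deep points is live.

Assume all of these events.

**The set $\Sigma$.** Accuracy gives
$$\hat g(x)\leqq\hat g_m(x)+(2/m)\mathbf 1\leqq\hat g(x)+(4/m)\mathbf 1.\tag{6}$$
By the first inequality, each extension accepted in Step 3 enlarges $\mathcal U$ by at least $\rho/k$ points. There are thus at most $kK/\rho$ accepted extensions, and $|\Sigma|\le3kK$ throughout.

Every point of $\Sigma$ is joined to a seed within $\Sigma$. Hence all extensions and offered points lie in $\mathcal B_{i+1}$, and Lemma 1 shows that the output is a $\tau$-LES. A connected set of $u$ points meets $O(1+u/r)$ cubes of side $r$. Since there are $O(k^{d-1})$ seeds,
$$\Sigma\text{ meets }O(kK/r)\text{ cubes of side }r,\qquad r\le\rho.\tag{7}$$

**The number of insertions.** The seeds and the representatives offered in Step 3 number $O((kK/\rho)m^{d-1})=O(m^d)=O(K/k)$. The points inserted in Step 4 are of three kinds.

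*Points that are not deep.* Such a point $x$ has $\hat g_k(x)\in\mathcal V_{i+1}$. If $\hat g_k(x)-(4/k)\mathbf 1$ belonged to $\mathcal V_i$, a seed would cause $x$ to be rejected. So $\hat g_k(x)$ lies in $\mathcal V_{i+1}\setminus\mathcal V_i$, or is among the four lowest points of $\mathcal V_i$ on a line parallel to $\mathbf 1$. There are $O(k^{d-1})$ such values, and each accounts for $O((M/k)^d)$ distinct estimates at resolution $M$. The total is $O(K/k)$.

*Deep points that were not discovered.* A point inserted in Step 4 lies in a $\rho$-cube that was already open. If it is deep and undiscovered, some dyadic cube containing it is not live. Such a cube, of side $r$, has fewer than $r/k^3$ deep points. By (7), the total over all scales is $O(Kk^{-2}\log M)=O(K/k)$.

*Discovered points.* The points inserted during one execution of Step 4 form an extension, whose gain was less than $\rho/k$ at the start of that execution. Let $\mathcal U$ have its value at that time, and put $\theta=\lceil4M/m\rceil/M$. The discovered points $x$ of this extension have distinct estimates $\hat g(x)\notin\mathcal U$.

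By (6), if $\hat g(x)+\theta\mathbf 1\in\mathcal G_M\setminus\mathcal U$, then this vector counts toward the gain. Fewer than $\rho/k$ points are of this type. For each of the others, $\hat g(x)+\theta\mathbf 1$ lies in $\mathcal U$ or outside $[0,1]^d$. There are at most $\theta M$ such estimates on each of the $O(M^{d-1})$ grid lines parallel to $\mathbf 1$, hence $O(K/m)=O(\rho/k)$ in all. Step 4 is executed at most $K/\rho+1$ times, so the total is again $O(K/k)$.

**The number of calls.** We omit a common factor $\log M$.

- There are $O(K/k)$ offered points, which cost $O(KM^2/k)$ calls.
- The sample costs $O(k^2+K^{q-1}/k)$ calls. This is $O(KM^2/k)$, because $d(q-1)\le d+2$.
- The estimates at resolution $m$ cost $O(k^{d+10}Km^2)=O(k^{3d+56}K)$ calls, which is $O(KM^2/k)$ by the choice of $k$.
- By (7) and event 3, the number of $r$-cubes tested is $O(k^{d+14}K/r)$, and each test uses $O(k^4r^{q-1})$ estimates at resolution $k$. Over all scales, testing costs $O(k^{d+21}K\max\{1,\rho^{q-2}\})$ calls. For $q\le2$, this is $O(KM^2/k)$ by the choice of $k$. For $(q,d)=(3,2)$, it is $O(KM^2/k)$ because $\rho\lesssim M^2/k^{24}$.

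Stopping the algorithm if it exceeds this budget completes the proof. ∎
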